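# ADAPTIVE DEMIXING IN POISSON MIXTURE MODELS WITH UNKNOWN SUPPORT AND TAILS

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a Poisson mixture whose mixing density $f$ is smooth on an unknown interval, bounded or not, and may jump at its end points. One estimator of $f$ is constructed, using no information on the interval, the smoothness or the tail.

Over Sobolev balls of integer order, it attains the minimax mean integrated squared error (MISE) with the exact asymptotic constant, both for bounded intervals and under a bound on $\int e^{\lambda t^\beta}f(t)\,dt$, for any $\lambda,\beta>0$. The rates and constants are computed, and they change form at $\beta=1$. Under a polynomial moment bound, the estimator attains the minimax rate. It is also rate optimal over Hölder balls of every order, for bounded intervals and under the exponential moment bounds. The lower bounds assume that the radius of the ball exceeds the least value compatible with the moment bound.

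*Key words and phrases.* Poisson mixtures, exact minimax constant, unknown support, adaptive estimation, weighted polynomials.

## 1. Introduction

Suppose that counts $X_1,\dots,X_n$ are drawn independently from
$$P[X=j]=\pi_j(f)=\frac1{j!}\int_0^\infty t^je^{-t}f(t)\,dt,$$
and that the density $f$ is to be recovered. For $f$ carried by a known interval $[a,b]$, Hengartner (1997) showed that one polynomial estimator has MISE of order $(\log n/\log\log n)^{-2\nu}$ over Sobolev and Hölder balls of order $\nu$. He proved this rate optimal for Sobolev balls and conjectured the same for Hölder balls. Zhang (1995) and Loh and Zhang (1996) had obtained nearly optimal rates for kernel estimators, under pointwise and weighted losses.

Roueff and Rydén (2005) later proved a polynomial estimator asymptotically efficient on a known bounded interval, over classes defined by its own approximation errors. On the half-line they gave an upper bound for such classes and left the lower bound open. Comte and Genon-Catalot (2015) found logarithmic upper and lower bounds on the half-line, for classes defined by Laguerre coefficients. Fathallah (2026, Corollary 2.1) established the conjectured Hölder rate for $\nu=2$, again on a known interval. Adaptation to tails has been studied in related problems: by Gassiat, Le Corff and Lehéricy (2022) for deconvolution with unknown noise, and by Han, Martínez León and Qian (2026) for estimating the probabilities $\pi_j(f)$.

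Here we remove the assumption of a known bounded support and, for Sobolev balls, sharpen rates to constants. Over densities with $\int (f^{(\nu)})^2\le M$, $\nu$ an integer, we show that the minimax MISE is asymptotic to
$$(M-M_0)\,\Omega_n^{-2\nu}$$
in the first three cases below, and is of that order in the fourth. The sequence $\Omega_n$ is explicit. The number $M_0$ is the infimum of $\int (f^{(\nu)})^2$ under the support and moment conditions, and we assume $M>M_0$.

| Condition on $f$ | Order of $\Omega_n^{-2}$ |
|---|---|
| support in $[a,b]$ | $(\log\log n/\log n)^2$ |
| $\int e^{\lambda t^\beta}f\le A$, $\beta>1$ | $(\log\log n)^2/(\log n)^{2-1/\beta}$ |
| $\int e^{\lambda t^\beta}f\le A$, $\beta\le1$ | $(\log\log n)^{1/\beta}/\log n$ |
| $\int(1+t)^qf\le A$ | $(\log n)^{-4q/(4q+2\nu+1)}$ |

A single estimator, depending on the data alone, attains all these risks. Thus, on Hengartner's Sobolev balls, ignorance of $a$ and $b$ does not even cost a constant factor. For Hölder balls we determine the rate, but not the constant, in the first three cases. The first of these confirms his conjecture for every $\nu>0$.

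Several of the tools are borrowed. Optimizing over a confidence set of mixing distributions is the localization method of Ignatiadis and Wager (2022), and our use of it is a form of soft thresholding [Donoho (1995)]. Correcting a Fourier expansion by estimated jumps is classical [see Eckhoff (1995)]. The positivity argument comes from the moment problem [Akhiezer (1965)], and the weighted polynomial estimates from Mhaskar and Saff (1984) and Buyarov and Rakhmanov (1999). Polyanskiy and Wu (2019) apply duality and complex analysis of generating functions to Poisson mixtures.

## 2. Confidence set estimator

Write $L=\log n$. Let $\mathcal T$ be the set of densities that vanish outside an interval $I$ with left end point $a\ge0$ and satisfy $\int e^{Q}f\le A$, in one of three cases:

- **(B)** $I=[a,b]$, with $Q=0$ and $A=2$, so that the moment condition is void;
- **(W)** $I=[a,\infty)$ and $Q(t)=\lambda t^\beta$, with $\lambda,\beta>0$;
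- **(P)** $I=[a,\infty)$ and $Q(t)=q\log(1+t)$, with $q>0$.

Derivatives are taken within $I$ and extended by zero. No boundary condition is imposed. The norm of $L_2(\mathbb R)$ is $\|\cdot\|$, and $G$ is the distribution with density $f$.

All parameters are fixed and $n$ is large. Constants $C,c>0$ may depend on fixed quantities, but not on $n$, $f$ or the data. A quantity is *negligible* if it is $O(L^{-K})$ for every $K$, with the same uniformity.

### 2.1. Estimating the Fourier transform

Let $\hat\pi_j$ be the empirical frequencies. Let $\mathcal C_n$ be the convex set of all distributions $H$ on $[0,\infty)$ such that
$$\bigl|\sqrt{\pi_j(H)}-\sqrt{\hat\pi_j}\bigr|\le L/\sqrt n\qquad\text{for all }j\ge0 .$$
Then
$$P_f[G\notin\mathcal C_n]\le 2n^4e^{-L^2}+n^{-2}.\tag{1}$$
Indeed, at most $n^4$ indices have $\pi_j\ge n^{-4}$. Each violates its constraint with probability at most $2e^{-L^2}$, by Chernoff's bound and because Kullback–Leibler divergence dominates squared Hellinger distance. Any other index must be observed at least twice to cause a violation. This has total probability at most $n^2\sum_{\pi_j<n^{-4}}\pi_j^2\le n^{-2}$.

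Put $\phi_H(\omega)=\int e^{i\omega t}dH(t)$, and let $D_n(\omega)$ be the closure of $\{\phi_H(\omega):H\in\mathcal C_n\}$. This convex set will be small at low frequencies. At high frequencies we need a preliminary guess that accounts for the jumps.

For a function $h$ on a closed interval $J$ and $x\in J$, set
$$E_r(h,x)(\omega)=e^{i\omega x}\sum_{j=0}^rh^{(j)}(x)(-i\omega)^{-j-1}.$$
Let $E_rh$ be this expression at the left end point of $J$, minus the same at the right end point if that is finite. These are the boundary terms produced by integrating $\int_Je^{i\omega t}h(t)\,dt$ by parts $r+1$ times. Set $E_{-1}h=0$ and
$$|h|_r=\max_{0\le j\le r}\Bigl\{\sup_J|h^{(j)}|+\sup_{s\ne t\in J}\frac{|h^{(j)}(t)-h^{(j)}(s)|}{|t-s|^{1/2}}\Bigr\}.$$

Call a density $h$ on $J\subset[0,\infty)$ *$r$-admissible* if its distribution is in $\mathcal C_n$, $|h|_r\le\log L$, and the finite end points of $J$ are at most $\log L$. Let $\hat r$ be the largest $r\in\{0,\dots,n\}$ for which such a density exists. Choose one, $\tilde f$, and put $\tilde\phi=E_{\hat r}\tilde f$. If none exists, put $\tilde\phi=0$.

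Finally, let $\hat\phi(\omega)$ be the point of $D_n(\omega)$ nearest to $\tilde\phi(\omega)$, and define
$$\hat f_n(t)=\frac1{2\pi}\int_{-n}^ne^{-i\omega t}\hat\phi(\omega)\,d\omega,$$
with $\hat f_n=0$ if $\mathcal C_n$ is empty. The integrand is measurable because $\mathcal C_n$ has a countable weakly dense subset. Projection on a convex set is a contraction, so
$$|\hat\phi-\phi_G|\le\min\Bigl\{\sup_{H\in\mathcal C_n}|\phi_H-\phi_G|,\ |\tilde\phi-\phi_G|\Bigr\}\qquad\text{when }G\in\mathcal C_n.\tag{2}$$

### 2.2. Asymptotic mean integrated squared error

The smoothness classes are
$$\mathcal G_{\nu,M}=\{f\in\mathcal T:\|f^{(\nu)}\|^2\le M\},\qquad \nu=1,2,\dots,$$
and, for $\nu=r_0+\alpha$ with $r_0\ge0$ an integer and $0<\alpha\le1$,
$$\mathcal F_{\nu,M}=\{f\in\mathcal T:|f^{(r_0)}(t)-f^{(r_0)}(s)|\le M|t-s|^\alpha\text{ on }I\}.$$
For either family, $M_0$ is the infimum of the radii for which the class is nonempty, and we assume $M>M_0$. In case (B), $M_0=0$.

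We next define a frequency $\Omega_n$ and an effective end point $b_n$. In case (B),
$$\Omega_n=\frac{2}{b-a}\,\frac L{\log L},\qquad b_n=b.$$
Otherwise $\Omega_n=c_n/\sqrt{b_n}$, where, with $\mathrm B$ the beta function,
$$c_n^2=\begin{cases}\left(\dfrac{2\beta}{2\beta-1}\right)^2\left(\dfrac{\lambda}{\mathrm B(\beta,1/2)}\right)^{1/\beta}\left(\dfrac{\beta}{\beta-1}\dfrac L{\log L}\right)^{2-1/\beta}&\text{in (W), }\beta>1,\\[3mm] \dfrac{\sqrt{\lambda(1+\lambda)}}{\operatorname{arsinh}\sqrt\lambda}\,L&\text{in (W), }\beta=1,\\[3mm] L&\text{in (W), }\beta<1,\text{ and in (P)},\end{cases}$$
and
$$\lambda b_n^\beta=(\nu+\tfrac12)\log c_n\quad\text{in (W)},\qquad b_n=L^{(2\nu+1)/(4q+2\nu+1)}\quad\text{in (P)}.$$
In (P), $b_n^q=\Omega_n^{\nu+1/2}$. In all cases $L^c\le\Omega_n\le L$.

The two terms in (2) are controlled by the next two theorems, which are proved in the Appendix. Write $N_\Omega(\phi)^2=(2\pi)^{-1}\int_{|\omega|>\Omega}|\phi|^2$.

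**THEOREM 2.1.** *Fix $\varepsilon\in(0,1)$ and $\tau>0$, with $\tau=1$ in case (B). If $f\in\mathcal T$ and $G,H\in\mathcal C_n$, then, uniformly in $|\omega|\le(1-\varepsilon)\Omega_n/\sqrt\tau$,*
$$|\phi_H(\omega)-\phi_G(\omega)|\le2G(\tau b_n,\infty)+\text{a negligible term}.$$

**THEOREM 2.2.** *Fix an integer $r\ge-1$ and $\delta>0$, and let $\Omega$ be a fixed positive multiple of $\Omega_n$. Suppose that $f\in\mathcal T$, $G\in\mathcal C_n$ and, if $r\ge0$, $|f|_r\le\log L$. Then*
$$N_\Omega(\tilde\phi-E_rf)\le CL^\delta\,\Omega^{-r-3/2}.$$

Together they give the upper bounds.

**THEOREM 2.3.** *In cases (B) and (W),*
$$\sup_{f\in\mathcal G_{\nu,M}}E_f\|\hat f_n-f\|^2\le(M-M_0+o(1))\,\Omega_n^{-2\nu},\qquad \sup_{f\in\mathcal F_{\nu,M}}E_f\|\hat f_n-f\|^2\le Cb_n\Omega_n^{-2\nu}.$$
*In case (P), the first supremum is at most $C\Omega_n^{-2\nu}$.*

REMARKS.

1. The estimator involves none of $I,Q,A,\nu,M$. Section 3 matches each bound, even for estimators that know them all.
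2. The estimator is defined through infinite-dimensional optimization. We make no claim about its computation or its behavior in small samples.

PROOF. If $h^{(r)}$ is Lipschitz $\alpha$ with constant $K$ on an interval $J$ of length $\ell$, then Taylor's formula and the equivalence of norms on polynomials of degree $r$ give
$$\sup_J|h^{(j)}|\le C\ell^{-j}\Bigl(\ell^{-1}\int_J|h|+K\ell^{r+\alpha}\Bigr),\qquad j\le r.\tag{3}$$
Take $r=\lfloor\nu-1/2\rfloor$. By (3), $f$ is uniformly bounded over either class, and so is $|f|_r$ when $r\ge0$. Since $\|\hat f_n\|^2\le n$, the event in (1) contributes $O(1/n)$ to the risk.

Let $\Omega=(1-\varepsilon)\Omega_n/\sqrt\tau$, with $\tau=1+\varepsilon$ in (W) and $\tau=1$ otherwise. Suppose $G\in\mathcal C_n$. Because $r+3/2>\nu$, Plancherel's identity, (2) and Theorems 2.1 and 2.2 yield
$$\|\hat f_n-f\|\le2\Omega^{1/2}G(\tau b_n,\infty)+N_\Omega(\phi_G-E_rf)+N_n(\phi_G)+o(\Omega^{-\nu}).\tag{4}$$
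The first term vanishes in (B). By Markov's inequality it is $o(\Omega^{-\nu})$ in (W) and $O(\Omega^{-\nu})$ in (P). The estimates below, applied with $n$ in place of $\Omega$, show that the third term is $O(n^{-c})$. It remains to bound the second.

*Sobolev balls.* Here $r=\nu-1$, and integration by parts gives
$$N_\Omega(\phi_G-E_rf)\le\Omega^{-\nu}N_\Omega(\widehat{f^{(\nu)}}),$$
where the wide hat denotes the Fourier transform. Applying (3) on consecutive intervals shows that $\mathcal G_{\nu,M}$ is bounded in the Sobolev space $H^\nu(I)$. Any sequence $f_n$ in the class therefore has a subsequence converging weakly, and locally uniformly, to some $f_*$. By tightness and Fatou's lemma, $f_*\in\mathcal T$. Along that subsequence,
$$\|f_n^{(\nu)}-f_*^{(\nu)}\|^2=\|f_n^{(\nu)}\|^2-\|f_*^{(\nu)}\|^2+o(1)\le M-M_0+o(1),$$
while $N_\Omega(\widehat{f_*^{(\nu)}})\to0$. Hence $N_\Omega(\widehat{f^{(\nu)}})^2\le M-M_0+o(1)$ uniformly over the class. Insert this in (4) and let $\varepsilon\downarrow0$.

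*Hölder balls.* In (W), apply (3) on $[t,t+\ell]$ with $\ell=e^{-Q(t)/(\nu+1)}$. It gives $|f^{(j)}(t)|\le Ce^{-cQ(t)}$ for $j\le r_0$.

In both (B) and (W), write $f^{(r_0)}=h_0+h_1$ on $I$, where $h_0$ is a combination of two fixed smooth compactly supported functions and $h_1$ vanishes at the finite end points. Extended by zero, $h_1$ is Lipschitz $\alpha$ on $\mathbb R$. Thus, for $0\le u\le2/\Omega$,
$$\|h_1(\cdot+u)-h_1\|^2\le C\int_I\min(\Omega^{-2\alpha},e^{-cQ})\le Cb_n\Omega^{-2\alpha}.$$
Averaging over $u$ and using Plancherel's identity bounds $N_\Omega(\widehat{h_1})^2$ by the same quantity. The transform of $h_01_I$ is $E_0h_0+O(\omega^{-2})$. Integration by parts therefore gives
$$N_\Omega(\phi_G-E_{r_0}f)\le Cb_n^{1/2}\Omega^{-\nu}.$$
Finally, $r=r_0$ unless $\alpha<1/2$. In that case $r=r_0-1$, and the extra boundary term contributes $O(\Omega^{-r_0-1/2})=O(\Omega^{-\nu})$. □

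## 3. Optimal rate and constant

Let $R_n(\mathcal H)=\inf_{\bar f}\sup_{f\in\mathcal H}E_f\|\bar f-f\|^2$, the infimum being over all estimators.

**THEOREM 3.1.** *Let $M>M_0$. In cases (B) and (W),*
$$R_n(\mathcal G_{\nu,M})\sim(M-M_0)\,\Omega_n^{-2\nu},\qquad R_n(\mathcal F_{\nu,M})\asymp b_n\Omega_n^{-2\nu}.$$
*In case (P), $R_n(\mathcal G_{\nu,M})\asymp(\log n)^{-4q\nu/(4q+2\nu+1)}$.*

REMARKS.

1. In (B), and in (W) with $\beta=1$, the Sobolev risks are respectively asymptotic to
$$M\Bigl(\frac{b-a}2\,\frac{\log\log n}{\log n}\Bigr)^{2\nu}\quad\text{and}\quad(M-M_0)\Bigl(\frac{(2\nu+1)\operatorname{arsinh}\sqrt\lambda}{4\lambda\sqrt{\lambda(1+\lambda)}}\,\frac{\log\log n}{\log n}\Bigr)^\nu .$$
2. Two hypotheses suffice for the exact constant because bias dominates, as in Roueff and Rydén (2005) and Butucea and Tsybakov (2008). On the half-line, ours differ by an oscillation placed as far out as the moment bound allows.

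The next lemma, proved in the Appendix, says that a fast enough oscillation can be hidden by a negligible correction. Fix a smooth density $\kappa$ supported in $[0,1]$, and put $\kappa_n(t)=L^2\kappa(L^2t)$.

**LEMMA 3.2.** *Fix $\varepsilon\in(0,1)$ and $\tau>0$, with $\tau=1$ in (B). Put $\Omega=\Omega_n/\sqrt\tau$. Put $s=(a+b)/2$ in (B) and $s=\tau b_n$ otherwise. For all small enough $\eta\in(0,\varepsilon)$, the following holds.*

*Let $\chi$ be a fixed smooth function supported in $[1-\eta,1+\eta]$. Let $u(t)=\chi(t/s)\int e^{i\omega t}d\varsigma(\omega)$ be real, where $\varsigma$ has total variation $O(1)$ and is carried by $|\omega|\ge(1+\varepsilon)\Omega$. Then there are smooth functions $v_\pm\ge0$ on $I$ such that:*

(i) *$\int e^Qv_\pm$, $\|v_\pm^{(j)}\|$ and $\sup|v_\pm^{(j)}|$ are negligible for each $j\ge0$;*

(ii) *any integrable $h_\pm\ge v_\pm$ on $I$ with $h_+-h_-=2u*\kappa_n+v_+-v_-$ satisfy*
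$$\sum_j\Bigl(\sqrt{\pi_j(h_+)}-\sqrt{\pi_j(h_-)}\Bigr)^2=o(1/n).$$

PROOF OF THEOREM 3.1. Only the lower bounds remain. Fix $M_1\in(M_0,M)$. The class of radius $M_1$ contains an $f_0$ with $\int e^Qf_0<A$: mix a density of smaller radius with a small amount of a smooth density concentrated near $a$.

We shall choose $u$ as in Lemma 3.2, with $\|u\|\ge L^{-C}$ and $\|u'\|\le C\Omega\|u\|$. We shall also choose an envelope $\bar u\ge|u|$ that tends to zero in $L_1$ and $L_2$. Set
$$h_\pm=f_0+(\bar u\pm u)*\kappa_n+v_\pm,\qquad Z_\pm=\int h_\pm,\qquad f_\pm=h_\pm/Z_\pm .$$
Since $Z_\pm\ge1$, the densities $f_\pm$ are in the class whenever $h_\pm$ satisfy its two inequalities.

The vector $(\sqrt{\pi_j(f_\pm)})_j$ is the projection of $(\sqrt{\pi_j(h_\pm)})_j$ on the unit ball of $\ell_2$. By (ii), the two mixtures are at squared Hellinger distance $o(1/n)$, so the laws of the two samples are at total variation distance $o(1)$. Also $Z_\pm\to1$, and (ii) gives $Z_+-Z_-=o(n^{-1/2})$. Since $\|u*\kappa_n-u\|\le L^{-2}\|u'\|=o(\|u\|)$, Le Cam's two-point bound gives
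$$R_n\ge\tfrac14(1-o(1))\|f_+-f_-\|^2=(1-o(1))\|u\|^2.\tag{5}$$
In what follows, $0\le\chi\le1$ and $\chi=1$ near $1$.

*Sobolev balls.* Let $\varphi\ge0$ be a Schwartz function with $\|\varphi\|^2=2$ and Fourier transform supported in $[-\varepsilon,\varepsilon]$. Take
$$\bar u(t)=K\Omega^{1/2-\nu}\chi(t/s)\varphi(\Omega(t-s)),\qquad u(t)=\bar u(t)\cos\bigl((1+2\varepsilon)\Omega(t-s)\bigr).$$
Omitting $\chi$ changes Sobolev norms by a negligible amount. Plancherel's identity thus gives $\|u\|^2\sim K^2\Omega^{-2\nu}$ and
$$\|(\bar u\pm u)^{(\nu)}\|\le K':=K\bigl((1+3\varepsilon)^\nu+2\varepsilon^\nu\bigr).$$
The functions $(\bar u\pm u)^{(\nu)}*\kappa_n$ tend to zero in $L_1$, hence weakly in $L_2$. Therefore $\|h_\pm^{(\nu)}\|^2\le M_1+K'^2+o(1)$, and any $K$ with $K'^2<M-M_1$ is allowed.

For the moment condition, note that
$$\int e^Q\,(\bar u*\kappa_n)\le K\Bigl(\int\varphi\Bigr)\Omega^{-\nu-1/2}e^{Q((1+\eta)s+1)}.$$
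This tends to zero in (B). It does so in (W) if $\tau=1-\varepsilon$, because $(1+\eta)\tau<1$ and $\Omega=c_n^{1-o(1)}$. Letting $\varepsilon\downarrow0$ and $M_1\downarrow M_0$ in (5) gives the constant $M-M_0$. In (P), for $\tau\le1$, the right side is at most $C\tau^q$ with $C$ independent of $\tau$. A small fixed $\tau$ then gives the rate.

*Hölder balls.* Take $\varepsilon=1/2$, $\bar u(t)=K\Omega^{-\nu}\chi(t/s)$ and $u(t)=\bar u(t)\cos2\Omega t$. The $j$th derivatives are $O(K\Omega^{j-\nu})$, so the Hölder constant of $h_\pm$ is at most $M_1+CK+o(1)$. This is below $M$ for small $K$. In (W), choose $\tau$ with $(2\tau)^\beta(\nu+1/2)<\nu$. Then $\int e^Q(\bar u*\kappa_n)\to0$. Since $\|u\|^2\asymp b_n\Omega_n^{-2\nu}$, (5) completes the proof. □

## APPENDIX

Put $\theta=0$ in (B), $\theta=1/\beta$ in (W) with $\beta>1$, and $\theta=1$ otherwise. For $G,H\in\mathcal C_n$, the differences $\Delta_j=\pi_j(H)-\pi_j(G)$ satisfy
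$$|\Delta_j|\le\frac{2L}{\sqrt n}\Bigl(\sqrt{\pi_j(H)}+\sqrt{\pi_j(G)}\Bigr)\le4L\sqrt{\frac{\pi_j(G)}n}+\frac{4L^2}n.\tag{6}$$
Given $\gamma>0$, write
$$d\mu(t)=e^{-\gamma t}d(H-G)(t),\qquad S(z)=\int\frac{d\mu(t)}{z-t},\qquad z=x+iy.$$

### Proof of Theorem 2.1

We begin with four lemmas. The first quantifies the usual argument for boundary values of analytic functions [Hörmander (1983), Section 3.1].

**LEMMA A.1.** *Let $L^{-C}\le d\le1$ and $\sigma d\ge L^c$. Let $\psi$ be real, smooth and supported in an interval $J$ of length at most $L^C$, with $|\psi^{(k)}|\le C_kL^Cd^{-k}$ for all $k\ge0$.*

(i) *If $F$ is analytic on $J\times(0,d]$ and $|F(z)|\le L^Cy^{-C}e^{-\sigma y}$ there, then $\lim_{y\downarrow0}\int\psi(x)F(x+iy)\,dx$ is negligible.*

(ii) *If $|S(z)|\le L^Cy^{-C}e^{-(|\omega|+\sigma)y}$ there, then $\int\psi(t)e^{i\omega t}d\mu(t)$ is negligible.*

PROOF. The function $h(y)=\int\psi(x)F(x+iy)\,dx$ has $h^{(k)}(y)=(-i)^k\int\psi^{(k)}(x)F(x+iy)\,dx$. For $k>C$, Taylor's formula at $d$ shows that $h(0+)$ exists and
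$$|h(0+)|\le\sum_{j<k}d^j|h^{(j)}(d)|+\int_0^dy^{k-1}|h^{(k)}(y)|\,dy\le C_k'L^{3C}d^{-C}\bigl(e^{-\sigma d}+(\sigma d)^{C-k}\bigr).$$
Since $k$ is arbitrary, (i) follows. For (ii), apply (i) to $e^{\pm i\omega z}S(z)$. Then use $S(\bar z)=\overline{S(z)}$ and the weak convergence of $(S(x-iy)-S(x+iy))\,dx/2\pi i$ to $\mu$. □

**LEMMA A.2.** *Let $W$ be a polynomial that is nonnegative on $\mathbb R$, and let $W_z(t)=(W(z)-W(t))/(z-t)$. For $y>0$,*
$$|W(z)S(z)|\le\Bigl|\int W_z\,d\mu\Bigr|+\frac1y\Bigl(\Bigl|\int W\,d\mu\Bigr|+2\int We^{-\gamma t}dG\Bigr).$$

PROOF. We have $W(z)S(z)=\int W_z\,d\mu+\int W(t)(z-t)^{-1}d\mu(t)$, and $|\mu|\le\mu+2e^{-\gamma t}G$. □

This use of positivity is why no support or tail condition on $H$ is needed.

For $w>0$, write $z=w\sin^2((\vartheta+ig)/2)$ with $\vartheta$ real and $g=g_w(z)\ge0$. Then $g_w$ is the Green function of $[0,w]$. It is continuous, zero on $[0,w]$, harmonic elsewhere, equal to $\log|z|+O(1)$ at infinity, and nonincreasing in $w$. Let $T_k$ be the Chebyshev polynomial. For $\theta>0$ and a given $p>0$, put
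$$V(t)=pt^{1/\theta},\qquad w(\xi)=\Bigl(\frac{\mathrm B(1/\theta,1/2)\,\xi}p\Bigr)^{\theta},\qquad c(m)=\int_0^m\frac{d\xi}{\sqrt{w(\xi)}}=\frac{m}{(1-\theta/2)\sqrt{w(m)}} .$$
For $\theta=1$, $c(m)^2=2mp$.

**LEMMA A.3.** *With $g=g_w(z)$:*

(i) *$\sinh kg\le|T_k(1-2z/w)|\le e^{kg}$;*

(ii) *$\sinh g\ge2|y|/w$, and $\sinh(g/2)\ge|\operatorname{Im}\sqrt z|/\sqrt w\ge|y|/(2\sqrt{w|z|})$;*

(iii) *if $|z|<w$, then $g\le2|\operatorname{Im}\sqrt z|/\sqrt{w-|z|}$, which for $x>0$ is at most $|y|/\sqrt{x(w-|z|)}$;*

(iv) *$g\le g_w(x)+2\sqrt{|y|/x}$ for $x>0$;*

(v) *$\int_0^\infty g_{w(\xi)}(t)\,d\xi=V(t)$ for $t\ge0$.*

PROOF. Parts (i)–(iii) follow from $T_k(1-2z/w)=\cos k(\vartheta+ig)$ and
$$|y|=\frac w2|\sin\vartheta|\sinh g,\qquad|\operatorname{Im}\sqrt z|=\sqrt w\,\Bigl|\cos\frac\vartheta2\Bigr|\sinh\frac g2,\qquad\sin^2\frac\vartheta2\le\frac{|z|}w .$$
For (iv), note that
$$\cosh g=\frac{|z|+|z-w|}w\le\Bigl(1+\frac{2|y|}x\Bigr)\cosh g_w(x),$$
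and that $\cosh(u+v)\ge(1+v^2/2)\cosh u$ for $u,v\ge0$. For (v), change variables from $\xi$ to $w$ and integrate by parts, using $-\partial_wg_w(t)=w^{-1}(1-w/t)^{-1/2}$ for $w<t$. The result is a beta integral equal to $V(t)$. □

For Theorem 2.1, choose the parameters as follows. In the last three rows, $c(m_n)=c_n$.

| Case | $p$ | $\gamma$ | $m_n$ |
|---|---|---|---|
| (B) | not used | $1$ | $L/\log L$ |
| (W), $\beta>1$ | $\lambda$ | $1$ | $L/((1-\theta)\log L)$ |
| (W), $\beta=1$ | $\sqrt{\lambda(1+\lambda)}$ | $p-\lambda$ | $L/(2\operatorname{arsinh}\sqrt\lambda)$ |
| otherwise | $1/L$ | $1/L$ | $L^2/2$ |

For a polynomial $P$, let $\|P\|_*=\max_{|z|=m_n^\theta}|P(z)|$ if $\theta<1$, and $\|P\|_*=\int_0^\infty|P(t)|e^{-pt}dt$ if $\theta=1$.

**LEMMA A.4.** *If $\deg P\le m=\lfloor(1-\varepsilon)m_n\rfloor$, then $|\int P\,d\mu|\le n^{-\varepsilon/3}\|P\|_*$.*

PROOF. Let $\|P\|_*=1$ and write $P(t)e^{(1-\gamma)t}=\sum_jP_jt^j/j!$. The $P_j$ are bounded, and $\int P\,d\mu=\sum_jP_j\Delta_j$.

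Suppose $\theta<1$. Then $P_j=0$ for $j>m$. For $j\le m$, Cauchy's estimate and the moment or support condition give
$$|P_j|\le j!\,m_n^{-\theta j}\le m_n^{(1-\theta)m}\le n^{1-\varepsilon},\qquad j!\,\pi_j(G)\le\int t^jdG\le e^{Cm_n}m_n^{\theta j}.$$
Hence $|P_j|^2\pi_j(G)\le n^{1-\varepsilon+o(1)}$, and (6) gives the claim.

Suppose $\theta=1$. Put $R=\sqrt{1+\lambda}$ in the third row and $R=1$ in the fourth, so that $1-\gamma=R^2-p$. The function
$$\Lambda(\zeta)=\int_0^\infty P(t)e^{(1-\gamma-\zeta)t}dt=\sum_jP_j\zeta^{-j-1}$$
extends to a rational function. Its only pole is at $R^2-p$, of order at most $m+1$, and $|\Lambda|\le1$ on $\operatorname{Re}\zeta=R^2$. On that line,
$$\Phi(\zeta)=\frac{R^2-p-\zeta}{R^2+p-\zeta}$$
has modulus one. By the maximum principle, $|\Lambda|\le|\Phi|^{-m-1}$ for $\operatorname{Re}\zeta\le R^2$. On the unit circle, $|\Phi|$ is smallest at $1$ or $-1$.

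In the fourth row, Parseval's identity gives
$$\sum_j|P_j|^2\le\Bigl(\frac{2+p}{2-p}\Bigr)^{2m+2}\le Cn^{1-\varepsilon}.$$
Since $\sum\Delta_j^2\le16L^2/n$ by (6), the claim follows.

In the third row, put $\rho=\sqrt{1+\lambda}-\sqrt\lambda=e^{-\operatorname{arsinh}\sqrt\lambda}$. Then $R^2-p=R\rho$ and $R^2+p=R/\rho$, so
$$|\Phi|=\rho\quad\text{on }|\zeta|=R.\tag{7}$$
Also $|\Phi(1)|=\rho^2\le|\Phi(-1)|$, so $|\Phi|\ge\rho^2-C/m$ on $|\zeta|=1-1/m$. Parseval's identity on the first circle and Cauchy's estimate on the second give
$$\sum_j|P_j|^2R^{-2j}\le C\rho^{-2m},\qquad\sum_j|P_j|\le Cm\rho^{-2m}.$$
Now $\rho^{-2m}\le n^{1-\varepsilon}$ and $\sum_j\pi_j(G)R^{2j}=\int e^{\lambda t}dG\le A$. Apply (6) and the Cauchy–Schwarz inequality. □

PROOF OF THEOREM 2.1. Put $s=\tau b_n$ and $\Omega=\Omega_n/\sqrt\tau$. It suffices to treat $|\omega|\le(1-4\varepsilon)\Omega$ for small $\varepsilon$. Let
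$$W(z)=\prod_{j=1}^NT_k\Bigl(1-\frac{2(z-a)}{w_j}\Bigr)^2,\qquad k=\Bigl\lfloor\frac{(1-\varepsilon)m_n}{2N}\Bigr\rfloor .$$
In (B), take $N=1$ and $w_1=b-a$. Otherwise take $N=\lceil\varepsilon^{-2}\rceil$ and $w_j=w(2kj)$, so that
$$c_n\ge2k\sum_jw_j^{-1/2}\ge c(2kN)-c(2k)\ge(1-2\varepsilon)c_n.\tag{8}$$
Let $z$ range over $[-1,s+1]\times(0,d]$, where $d\le1$ is a small constant. We need three estimates.

First, $\int We^{-\gamma t}dG\le A$. In (B) this holds because $W\le1$ on $I$. Otherwise, Lemma A.3(i) and (v), with the monotonicity of $g_w$ in $w$, give $W(t)\le e^{V(t-a)}\le e^{Q(t)+\gamma t}$ on $I$.

Second, $\|W\|_*+\|W_z\|_*\le n^{o(1)}$. If $\theta<1$, then $w_j\asymp m_n^\theta$, so $|W|\le C^{m_n}$ on the disc of radius $2(m_n^\theta+|z|)$. The maximum principle gives a bound of the same form for $W_z$.

If $\theta=1$, then $s=o(w_1)$. By Lemma A.3(iii) and (8), $|W|\le e^{C\sqrt L}$ on $[-2,s+2]\times[-2,2]$. Moreover, $W\le e^{pt}$ on $I$, and $W(t)\le(Ct)^{m_n}\le e^{pt/2}$ for $t\ge L^4$. This bounds $\|W\|_*$. For real $t$ we also have $|W_z(t)|\le W(t)+2e^{C\sqrt L}$, directly if $|t-z|\ge1$ and by the maximum principle otherwise. This bounds $\|W_z\|_*$.

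Third,
$$|W(z)|\ge(y/4)^{2N}e^{(1-3\varepsilon)\Omega y}.$$
Indeed, Lemma A.3(ii) bounds $g_{w_j}(z-a)$ below by $2(1-\varepsilon)y/(b-a)$ in (B), for small $d$, and by $(1-o(1))y/\sqrt{w_js}$ otherwise. Combine this with Lemma A.3(i), (8) and $\sinh v\ge\min(v,1)e^v/4$.

Lemmas A.2 and A.4 now give $|S(z)|\le Cy^{-2N-1}e^{-(1-3\varepsilon)\Omega y}$. Let $0\le\chi\le1$ equal $1$ on $[0,s]$, vanish outside $[-1,s+1]$, and have each derivative bounded uniformly in $n$. In every case $e^{\gamma s}\le L^C$. Lemma A.1(ii), with $\psi=\chi e^{\gamma t}$ and $\sigma=\varepsilon\Omega$, shows that $\int\chi e^{i\omega t}d(H-G)$ is negligible. The remaining part of $\phi_H-\phi_G$ has modulus at most
$$\int(1-\chi)\,d(H+G)=2\int(1-\chi)\,dG-\int\chi\,d(H-G).$$
The last integral is negligible, by the case $\omega=0$. □

### Proof of Theorem 2.2

The terms of $\tilde\phi$ with $j>r$ sum to at most $4|\omega|^{-r-2}\log L$ in modulus for $|\omega|\ge2$. They therefore satisfy the asserted bound, which settles the case $r=-1$. For $r\ge0$, $f$ is $r$-admissible, so $\hat r\ge r$. It remains to bound $N_\Omega(E_r\tilde f-E_rf)$.

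Let $H$ have density $\tilde f$, and take $\gamma=1$. For small $\delta>0$, put
$$k=\lfloor L^{1-\delta}\rfloor,\qquad w=8L^\theta\log L,\qquad\ell=L^{\theta-2+4\delta}.$$
Then $k\sqrt{\ell/w}\ge L^{\delta/2}$ and $\ell\le CL^{4\delta}\Omega^{-2}$. Since $(2k)!=n^{o(1)}$, (6) gives
$$\Bigl|\int P\,d\mu\Bigr|\le n^{-1/3}\quad\text{if }\deg P\le2k\text{ and }|P|\le C^k\text{ on the unit disc.}\tag{9}$$

*Step 1: resolution near the end points.* Let $e_-$ be the larger of the left end points of the intervals of $f$ and $\tilde f$, and $e_+$ the smaller of the right end points. Let $e$ be $e_-$, or $e_+$ if it is finite. Thus $e\le\log L$. Use the inward coordinate $u=t-e_-$ or $u=e_+-t$, respectively, and put $W=T_k(1-2u/w)^2$. We claim that
$$\int We^{-t}d(G+H)\le C.\tag{10}$$

One of $G,H$ is carried by $\{u\ge0\}$, and by (9) it suffices to bound the integral for that one. At $e_+$, we have $W\le1$ on $[0,e_+]$. At $e_-$, we have $W\le1+(4t/w)^{2k}$ for $u\ge0$. The integral $\int(4t/w)^{2k}e^{-t}dG$ is bounded: use the support if $\theta=0$, the moment condition if $0<\theta<1$, and $t^{2k}e^{-t}\le(2k)^{2k}$ if $\theta=1$. By (9), it is bounded for $H$ too. This proves (10).

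By Lemma A.3(i) and (ii), $W\ge\sinh^2(L^{\delta/2})$ for $u\le-\ell$. Hence:

**(a)** $G$ and $H$ give negligible mass to $\{u\le-\ell,\ t\le\log L\}$.

For $|x-e|\le3\ell$ and $0<y\le\ell$, the same lemma, with (9), (10) and Lemma A.2, gives $|S(z)|\le Cy^{-3}\exp(-cky/\sqrt{w\ell})$. Lemma A.1(ii), with $d=\ell$, $\omega=0$ and $\psi=e^t\Psi(u/\ell)$, yields:

**(b)** $\int\Psi(u/\ell)\,d(H-G)$ is negligible for each fixed $\Psi\in C_c^\infty(-3,1)$.

If $e_+<\infty$, the density ending at $e_+$ is bounded by $\log L$ and, by (a), has negligible mass below $e_--\ell$. Thus $e_+-e_->\ell$, and $\{0\le u\le\ell\}$ lies in both intervals.

*Step 2: comparison of boundary terms.* Of the two densities, let $h_1$ be one whose interval ends at $e$, and let $h_2$ be the other. The corresponding end point $e'$ of $h_2$ is at $u=-D$, with $0\le D\le\infty$. Write $\lesssim$ for inequality up to a constant times a power of $\log L$.

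Call a function $h$ *flat* at $x$ if $|h^{(j)}(x)|\lesssim\ell^{r+1/2-j}$ for $j\le r$. In that case
$$N_\Omega(E_r(h,x))\lesssim\sum_{j\le r}\ell^{r+1/2-j}\Omega^{-j-1/2}\lesssim L^{4\delta(r+1)}\Omega^{-r-3/2}.\tag{11}$$

On $0\le u\le\ell$, the function $h_1-h_2$ differs from its Taylor polynomial of degree $r$ by $\lesssim\ell^{r+1/2}$. Apply (b) to functions supported in $(0,1)$ and biorthogonal to $1,x,\dots,x^r$. This shows that $h_1-h_2$ is flat at $e$.

Next choose $\Psi$ nonnegative on $(-3,0]$, equal to $1$ on $[-2,0]$, and with $\int_0^1\Psi(x)x^jdx=0$ for $j\le r$. Then (b) gives
$$\int_{-2\ell\le u\le0}h_2\le\int_{u<0}\Psi(u/\ell)\,h_2\lesssim\ell^{r+3/2}.\tag{12}$$

Suppose $D\ge2\ell$. By (3) and (12), $h_2$ is flat at $e$, and hence so is $h_1$. If $D<\infty$, then (3) and (a) show that $h_2$ is also flat at $e'$. Each boundary term therefore obeys (11).

Suppose $D<2\ell$, and let $P$ be the Taylor polynomial of degree $r$ of $h_2$ at $e'$. Then
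$$E_r(h_2,e')-E_r(h_1,e)=\bigl[E_r(P,e')-E_r(P,e)\bigr]+E_r(P-h_1,e),$$
and $P-h_1$ is flat at $e$. Up to sign, the bracket is the Fourier transform of $P$ restricted to the segment between $e$ and $e'$. On that segment $|P-h_2|\lesssim\ell^{r+1/2}$ and $0\le h_2\le\log L$. By (12), the $L_2$ norm of $P$ there is $\lesssim\ell^{(r+3/2)/2}$, which is bounded by the right side of (11).

Sum over the two ends and decrease $\delta$ to finish the proof. □

### Proof of Lemma 3.2

We choose new parameters.

- If $\theta<1$, put $\gamma=0$ and $m=\lceil(1+\eta)L/((1-\theta)\log L)\rceil$. In (W), put $p=(1+\eta)\lambda$.
- If $\theta=1$, put $\lambda'=(1+\eta)\lambda$ in (W) with $\beta=1$, and $\lambda'=2Q(s)/s$ otherwise. Then put
$$p=\sqrt{\lambda'(1+\lambda')},\qquad\gamma=p-\lambda',\qquad m=\Bigl\lceil\frac{(1+\eta)L}{2\operatorname{arsinh}\sqrt{\lambda'}}\Bigr\rceil .$$

When $\lambda'=2Q(s)/s$, we have $1/L\le\lambda'\to0$ and $\lambda's=O(\log L)$. Concavity of $Q$ then gives
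$$Q(t)\le\lambda't/2+O(\log L).\tag{13}$$
In (W) and (P), $c(m)\le(1+O(\eta))c_n$. Here and below, the constant in $O(\eta)$ does not depend on $\eta$.

In (B), put $J_0=[a,b-L^{-2}]$ and $Q_0=0$. Otherwise put $J_0=[a,a+w(m)]$ and $Q_0(t)=V(t-a)-\gamma(t-a)$. In every case,
$$Q(t+1)\le Q_0(t)+O(\log L)\ \text{ on }I,\qquad Q_0=O(\log L)\ \text{ on }[a,2s].\tag{14}$$
Let $\mathcal V$ be the space of functions $F(t)=e^{-\gamma(t-a)}P(t-a)$, with $P$ real of degree at most $m$.

*Step 1: growth off the axis.* We claim that if $F\in\mathcal V$ and $|F|\le e^{Q_0}$ on $J_0$, then
$$|F(t+iy)|\le L^Ce^{(1+O(\eta))\Omega y}\qquad\text{for }|t-s|\le\eta s,\ 0<y\le\eta.\tag{15}$$
Put $x=t-a$ and $z=x+iy$. In (B), the maximum principle gives $\log|P(z)|\le mg_w(z)$ with $w=b-a-L^{-2}$. Lemma A.3(iii) then gives (15).

Otherwise, consider
$$\log|P(z)|-\int_0^mg_{w(\xi)}(z)\,d\xi .$$
It is subharmonic off $[0,w(m)]$ and bounded above at infinity. By Lemma A.3(v), it is nonpositive on $[0,w(m)]$. It is therefore nonpositive everywhere.

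The range $w(\xi)\ge x/\eta$ contributes at most $(1+O(\eta))c(m)y/\sqrt s$ to the integral, by Lemma A.3(iii). The remaining range has length $O(V(x))$. By Lemma A.3(iv) and (v), it contributes at most $V(x)+O(V(x)/\sqrt x)$.

The error $V(x)/\sqrt x$ is $O(\log L)$. This is immediate in (W) with $\beta\ge1$, and otherwise it equals $p\sqrt x=O(\sqrt{\lambda's})$. Finally, $V(x)-\gamma x=Q_0(t)=O(\log L)$. This proves (15).

*Step 2: the correction.* Choose $\eta$ so small that the exponent in (15) is at most $(1+\varepsilon/2)\Omega y$ and $[(1-\eta)s,(1+\eta)s]$ is interior to $I$. Apply Lemma A.1(i) to $e^{i\omega z}F(z)$. It shows that $\int\chi(t/s)e^{i\omega t}F(t)\,dt$ is negligible, uniformly in $\omega\ge(1+\varepsilon)\Omega$. Negative frequencies follow by conjugation.

Thus $F\mapsto\int uF$ has negligible norm on $\mathcal V$, equipped with the norm $\sup_{J_0}|F|e^{-Q_0}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $v$ on $J_0$ such that $\int e^{Q_0}d|v|$ is negligible and $\int F\,dv=\int uF$ for all $F\in\mathcal V$. Define
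$$v_\pm=(|v|\mp v)*\kappa_n+e^{-(\log L)^2}v_0,$$
where $v_0=0$ if $\theta<1$, and $v_0(t)=\lambda'e^{-\lambda'(t-a)}$ on $I$ if $\theta=1$. Each derivative of $\kappa_n$ is bounded by a power of $L$, so (13) and (14) give (i).

*Step 3: closeness of the mixtures.* The difference $h=h_+-h_-=2(u-v)*\kappa_n$ has compact support. It is orthogonal to $\mathcal V$, because $\mathcal V$ is translation invariant. Consider the entire function
$$U(\zeta)=\sum_j\pi_j(h)\zeta^j=\int e^{(\zeta-1)t}h(t)\,dt .$$

If $\theta<1$, the moments of $h$ through order $m$ vanish. By (14), or by the bounded support in (B), $\int t^j|h|\le L^C(Cj^\theta)^j$. Expanding $U$ in powers of $\zeta-1$ gives
$$\sum_j|\pi_j(h)|\le\sum_{j>m}\frac{2^j}{j!}\int t^j|h|\le L^C(Cm^{\theta-1})^m=n^{-1-\eta+o(1)}.$$
The left side dominates the sum in (ii).

If $\theta=1$, define $R,\rho,\Phi$ as in (7), with $\lambda'$ in place of $\lambda$. On $\operatorname{Re}\zeta\le R^2$, we have $|U|\le\int e^{\lambda't}|h|\le L^C$. Also, $U$ has a zero of order at least $m+1$ at $1-\gamma=R^2-p$. The maximum principle gives $|U|\le L^C|\Phi|^{m+1}$ on this half-plane. By (7) and Parseval's identity,
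$$\sum_j\pi_j(h)^2R^{2j}\le L^C\rho^{2m}\le L^Cn^{-1-\eta}.$$
On the other hand, $\pi_j(v_0)\ge e^{-a}\lambda'R^{-2j-2}$, so $\pi_j(h_+)\ge n^{-o(1)}R^{-2j}$ uniformly in $j$. The sum in (ii) is therefore at most
$$\sum_j\frac{\pi_j(h)^2}{\pi_j(h_+)}\le n^{-1-\eta+o(1)}.\qquad\square$$
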